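# Stability of superreflection by a random laser

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the "superreflecting" state of a disordered slab above the laser threshold can be made stable by the frequency dependence of the gain alone, but only in an extremely slow medium. The results hold for the isotropic random-matrix model with $N$ modes, linear and spatially uniform gain, a fixed thickness greater than the mean free path, and a fixed amplification per mean free path below 2. An explicit causal line shape, independent of the disorder, stabilizes all but an arbitrarily small fraction of the samples. The response time $T$ is then minimized, sample by sample, over all stabilizing line shapes of magnitude at most $4N$. With high probability the minimum stays bounded below threshold, while above threshold $\ln T$ lies between $\sqrt{N/\ln N}$ and $\sqrt N$, up to constant factors.

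---

A disordered medium with gain can return more light than it receives. Its albedo $a$, the reflected power per unit incident power, grows with the amplification until radiative transfer theory gives an infinite value at the laser threshold [1]. Interference changes this conclusion. Extending the single-mode theory of Pradhan and Kumar [2], Beenakker, Paasschens, and Brouwer [3] found that the reflection eigenvalues of a semi-infinite medium form the Laguerre ensemble. The most probable albedo above threshold is then finite and proportional to the number of modes $N$. The reflected power is quadratic in the illuminated area, an effect which they named superreflection.

The difficulty, recognized in Ref. [3], is that this state is unstable. A frequency-independent gain pushes poles of the scattering matrix across the real frequency axis [4], and the response to a probe grows exponentially in time [5]. Jiang, Li, and Soukoulis [6] argued that stationary solutions above threshold are unphysical. However, the stationary albedo depends on the gain at one frequency, whereas stability depends on the entire line shape. Skaar and co-workers have stressed this distinction for homogeneous active media [7]. In a random laser the question is whether a causal line shape can avoid of order $N$ lasing modes at once, and over what bandwidth. The mean density of resonances [8] does not settle this, since the answer depends on the gaps between the resonances of a single sample. We know of no earlier bound in either direction.

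Here we show that superreflection can be the steady state of a stable medium, and we determine the cost up to a factor $\sqrt{\ln N}$ in the exponent. We use the model of Ref. [3] at fixed finite thickness and fixed gain above threshold, with a spatially uniform line shape. Let $T_{\min}$ be the shortest response time of a line shape that stabilizes a given sample. (The class of line shapes and the range of parameters are specified below.) For large $N$,

$$
c\sqrt{N/\ln N}\;\le\;\ln T_{\min}\;\le\;C\sqrt N/\epsilon \tag{1}
$$

with probability at least $1-\epsilon-C/N^2$. Below threshold $T_{\min}$ stays bounded in probability.

The view of stabilization as a problem about omitted values of analytic functions comes from control theory [9]. To apply it we prove that the poles of a random laser leave no large holes in a strip just above threshold. We locate the poles through a log-determinant, as in the local circular law [10]. We estimate that determinant along characteristics, as has been done for Dyson's Brownian motion [11], and we control small singular values by a monotone coupling of the kind used by Śniady [12].

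We consider a slab of thickness $L$ in a waveguide with $N$ modes, and abbreviate $n=N+1$. Lengths are measured in mean free paths, and times in units of the round-trip time over a mean free path. Gain and detuning combine into one complex parameter $z$ [13]. As the thickness $t$ increases from $0$ to $L$, the $N\times N$ matrices of outgoing and incoming amplitudes obey the Itô equations

$$
dP=zP\,dt+dB\,Q,\qquad dQ=dB^\dagger P,\qquad P(0)=0,\quad Q(0)=1. \tag{2}
$$

Here $B$ is a complex symmetric Brownian matrix, with $dB_{ij}dB^*_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})dt/n$ and $dB_{ij}dB_{kl}=0$. A sample is one realization of $B$. By variation of constants, $P$ and $Q$ are entire functions of $z$.

At fixed $z$, $\det Q$ is a conformal martingale starting from 1, so almost surely it never vanishes. The reflection matrix $r=PQ^{-1}$ satisfies $dr=(z-1)r\,dt+dB-r\,dB^\dagger r$. It is symmetric, and its distribution is invariant under $r\to UrU^{\rm T}$ for unitary $U$. The albedo of an incident mode is therefore $a=\sum_kp_kR_k$, where the $R_k$ are the eigenvalues of $r^\dagger r$ and $p$ is independent of them and uniform on the simplex. For real $z=x$, second-order perturbation theory gives

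$$
dR_i=2\sqrt{\frac{R_i}{n}}\,(1-R_i)\,d\beta_i+2xR_i\,dt+\frac2n\Big[(1-R_i)^2+R_i(1-R_i)\sum_{j\ne i}\frac{1-R_j}{R_i-R_j}\Big]dt, \tag{3}
$$

with independent standard Brownian motions $\beta_i$. In the variables $\mu_i=1/(R_i-1)$ this is precisely the Fokker-Planck equation of Ref. [3], with amplification $x$ per mean free path. Its stationary solution for $x>0$ is the Laguerre ensemble, with density proportional to

$$
\prod_{i<j}|\mu_i-\mu_j|\prod_ie^{-xn\mu_i},\qquad \mu_i>0. \tag{4}
$$

Radiative transfer theory gives the albedo $1+m_0$, where $\dot m_0=m_0^2+2xm_0+2x$ and $m_0(0)=-1$. For $0<x<2$ the function $m_0$ increases, and it diverges at

$$
L_c(x)=\vartheta/\sin\vartheta,\qquad x=1+\cos\vartheta,\quad 0<\vartheta<\pi. \tag{5}
$$

Note that $L_c'<0$. For $L>1$, the laser threshold $\gamma_c\in(0,2)$ is defined by $L_c(\gamma_c)=L$.

We denote by $\Lambda$ the set of zeros of $\det Q$ at $t=L$ in the $z$-plane. These are the poles of $r$, at which the slab emits without being illuminated. A wave with envelope $e^{s\times\text{time}}$ in a medium with gain $g(s)$ has

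$$
z(s)=g(s)-s. \tag{6}
$$

By a *line shape* we mean a function $g$ that is analytic for ${\rm Re}\,s>0$ (causality), continuous up to the imaginary axis, and bounded by $4N$. This bound is generous: our examples have $|g|\le4$ and vanish at high frequencies. The line shape *stabilizes* the sample if $z(s)\notin\Lambda$ for all ${\rm Re}\,s\ge0$. Its *response time* is

$$
T=\sup_{\omega\ne0}|g(i\omega)-g(0)|/|\omega|.
$$

If $g(0)=\gamma$, the reflection matrix at the carrier frequency is $r(\gamma)$, exactly as in Ref. [3]. We define $T_{\min}$ as the infimum of $T$ over stabilizing line shapes with $g(0)=\gamma$.

Fix $L>1$ and $0<\gamma<2$, and let $0<\epsilon<1$. Positive constants $c,C$ may depend on $L$, $\gamma$, and the level $\gamma'$ below, but not on $N$ or $\epsilon$. We prove four statements.

**(I)** *For every $N$, the disorder-independent line shape*

$$
g(s)=\frac{(1+\gamma)(1+\tau s)^{-\alpha}-1}{1+s},\qquad \alpha=\frac{\epsilon}{4NL},\qquad \tau=\frac{(1+\gamma)^{1/\alpha}}{\alpha}, \tag{7}
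$$

*stabilizes the sample with probability at least $1-\epsilon$. It has $g(0)=\gamma$ and $\ln T\le CN/\epsilon$.*

**(II)** *Almost every sample is stabilized by some line shape with $g(0)=\gamma$ and $|g|\le4$. With probability at least $1-\epsilon$ one can achieve $\ln T\le C\sqrt N/\epsilon$. If $\gamma<\gamma_c$, this improves to $\ln T\le C/\epsilon$.*

**(III)** *Let $\gamma'>\gamma_c$ and let $N$ be large. With probability at least $1-C/N^2$, the following holds for all stabilizing line shapes simultaneously. If ${\rm Re}\,g(i\omega)\ge\gamma'$ for $|\omega|\le\Gamma$, then*

$$
\Gamma\le\exp\big(-c\sqrt{N/\ln N}\big). \tag{8}
$$

**(IV)** *If $\gamma>\gamma_c$, the albedo of $r(\gamma)$ satisfies $cN/\ln N\le a\le N\ln N$ with probability tending to one as $N\to\infty$.*

Equation (1) follows from (II) and from (III) with $\gamma'=(\gamma+\gamma_c)/2$ and $\Gamma=(\gamma-\gamma')/T$. Statement (IV) confirms that the stabilized finite slab superreflects, up to logarithms.

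We begin with the mean number of poles. Write $z=x+iy$. Since $dB\,dB^\dagger=dB^\dagger dB=dt$, Eq. (2) gives

$$
e^t(Q^\dagger Q-P^\dagger P)=1-2x\int_0^te^{t'}P^\dagger P\,dt',\qquad
\langle{\rm tr}(Q^\dagger Q+P^\dagger P)\rangle\le Ne^{(1+2x_+)t}, \tag{9}
$$

where $\langle\cdots\rangle$ is the disorder average and $x_+=\max(x,0)$. Hence for $x\le0$ there are no poles and $\|r\|\le1$. The substitution $P\to e^{iyt}P$, $dB\to e^{iyt}dB$ shows that the distribution of the function $Q(z)$ is invariant under imaginary translations.

Let $F(z)=\ln|\det Q|^2$ at $t=L$. It is subharmonic, so its mean $V(x)$ is convex, and the mean density of poles is $V''/4\pi$. As a function of $t$, $\ln|\det Q|^2$ is a local martingale whose positive part has an integrable supremum. Fatou's lemma thus gives $V\ge0$. The inequality $|\det Q|^2\le(N^{-1}{\rm tr}\,Q^\dagger Q)^N$ and Eq. (9) give $V\le NL(1+2x_+)$. It follows that $0\le V'\le2NL$. The mean number $\nu$ of poles per unit interval of $y$ therefore obeys

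$$
\nu\le NL/2\pi. \tag{10}
$$

Both of our constructions use the same criterion. Let $h$ be analytic for ${\rm Re}\,s\ge0$, with $|h|\le4$ and ${\rm Im}\,h\;{\rm Im}\,s\le0$. Suppose that for some $s_0>0$

$$
{\rm Re}\,h\le0\ \text{ for }|s|\ge s_0,\qquad {\rm dist}(h,\Lambda)>5s_0\ \text{ for }|s|\le s_0. \tag{11}
$$

Then $g=h/(1+s)$ stabilizes the sample. Indeed, for $|s|\ge s_0$ we have

$$
|1+s|^2\,{\rm Re}\,g=(1+{\rm Re}\,s)\,{\rm Re}\,h+{\rm Im}\,h\;{\rm Im}\,s\le0,
$$

so that ${\rm Re}\,z(s)\le0$. For $|s|\le s_0$ we have $|z(s)-h(s)|\le5s_0$. The function $r(z(s))$ is then analytic and bounded in the half-plane, so a pulse of finite energy produces a causal reflection of finite energy.

For (I) we take $h=(1+\gamma)(1+\tau s)^{-\alpha}-1$ and $s_0=\alpha$. This is a narrow gain line of the Davidson-Cole form [14] on an absorbing background. The first condition in Eq. (11) holds because $(\tau\alpha)^\alpha=1+\gamma$. Since $|{\rm Im}\,h|\le3\pi\alpha/2<5\alpha$, the second holds unless there is a pole with $|y|\le10\alpha$. By Eq. (10) this has probability at most $10\alpha NL/\pi<\epsilon$. Finally, $T\le(1+\gamma)\alpha\tau+4$, which proves (I).

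For (II) we fit the range of $h$ to the space between the poles. Put $w(x)=\min\{1,{\rm dist}(x,\Lambda)\}$ and $J=\int_{-1}^\gamma dx/w(x)$. A pole at height $|y|<\rho$ is within distance $\rho$ of a real interval of length $2\sqrt{\rho^2-y^2}$. For $\rho\le1$ the set where $w<\rho$ therefore has mean length at most $\pi\nu\rho^2$, and

$$
\langle J\rangle\le3+\int_0^1\min(3,\pi\nu\rho^2)\frac{d\rho}{\rho^2}\le3+\sqrt{6NL}. \tag{12}
$$

Since $w$ has Lipschitz constant 1, its minimum on $[-1,\gamma]$ satisfies $J\ge\ln[1+1/(2w_{\min})]$. Hence $1/w_{\min}\le2e^J$.

Let $\Omega$ be the union of the open discs with centers $x\in[-1,\gamma]$ and radii $w(x)/2$. It is simply connected and symmetric about the real axis, has diameter at most 4, and each of its points is more than $w_{\min}/2$ from $\Lambda$. Let $\chi$ map the right half-plane conformally onto $\Omega$, with $\chi(1)=-1$ and $\chi'(1)<0$. By symmetry $\chi$ is real and decreasing on the positive axis, so $\chi(\zeta_0)=\gamma$ for some $\zeta_0\in(0,1)$. Schwarz's lemma on each disc gives $|d\ln\chi^{-1}/dx|\le4/w(x)$, whence $1/\zeta_0\le e^{4J}$. We set

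$$
h(s)=\chi(\zeta),\qquad \zeta=\frac{\zeta_0+\Theta s}{1+\Theta s},\qquad \Theta=\frac{40}{w_{\min}}.
$$

Then $h(0)=\gamma$, $|h|\le4$, and ${\rm Im}\,h\;{\rm Im}\,s\le0$. Schwarz's lemma in the half-plane gives

$$
|h+1|\le4\Big|\frac{\zeta-1}{\zeta+1}\Big|\le\frac4{\Theta|s|},\qquad
|h-\gamma|\le4\Big|\frac{\zeta-\zeta_0}{\zeta+\zeta_0}\Big|\le\frac{2\Theta|s|}{\zeta_0}.
$$

Thus Eq. (11) holds with $s_0=4/\Theta$, and $T\le4+2\Theta/\zeta_0\le164\,e^{5J}$. Markov's inequality and Eq. (12) prove (II), apart from the improvement below threshold.

To go further we need the evolution of the determinant. Take $z=x\in(0,2)$, and for $0\le\eta<1$ define

$$
A=(1-\eta)Q^\dagger Q+\eta P^\dagger P,\qquad F_\eta=\ln\det A=\ln|\det Q|^2+\sum_i\ln D_i,\qquad D_i=1+\eta(R_i-1).
$$

We abbreviate $f_i=(R_i-1)/D_i$, $M_k=n^{-1}\sum_if_i^k$, $b=\eta(1-\eta)$, and $b'=1-2\eta$. Then $\partial_\eta F_\eta=nM_1$ and $\partial_\eta M_k=-kM_{k+1}$. From Eq. (2),

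$$
(Q^\dagger)^{-1}dA\,Q^{-1}=dB^\dagger r+r^\dagger dB+\big[(1-\eta+2x\eta)r^\dagger r+\eta\big]dt.
$$

In a basis where $r={\rm diag}\sqrt{R_i}$, the second-order Itô term in $dF_\eta$ is

$$
-\frac1n\Big[\sum_{i,j}\frac{R_i}{D_iD_j}+\sum_i\frac{R_i}{D_i^2}\Big]dt.
$$

Substituting $1/D_i=1-\eta f_i$ and $R_i/D_i=1+(1-\eta)f_i$, we obtain at fixed $\eta$

$$
dF_\eta=\big[nb(M_1^2+2xM_1)+2xN\eta+bM_2\big]dt+dZ,\qquad dZ=\frac2{\sqrt n}\sum_i\frac{\sqrt{R_i}}{D_i}\,d\beta_i. \tag{13}
$$

A first consequence is a closed equation for the polynomial $\Phi(t,\eta)=\langle\det A\rangle$:

$$
\partial_t\Phi=n^{-1}\big(b\,\partial_\eta^2\Phi+2b'\partial_\eta\Phi+2N\Phi\big)+2x\big(b\,\partial_\eta\Phi+N\eta\Phi\big),\qquad \Phi(0,\eta)=(1-\eta)^N. \tag{14}
$$

Let $x<\gamma_c$, and let $\tilde m$ solve the equation for $m_0$ with an initial value slightly above $-1$, so that it is finite on $[0,L]$. Since $1-\eta\le1+\tilde m\eta$, substitution shows that $e^{Ct}(1+\tilde m\eta)^N$ is a supersolution of Eq. (14), with $C$ independent of $N$. The maximum principle applies on $0\le\eta\le1$, because at both ends $b=0$ and the drift points inward. At $\eta=0$ it gives $\langle|\det Q|^2\rangle\le C$, hence $V(x)\le C$.

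By convexity and $V\ge0$, the slope $V'$ is then bounded independently of $N$ at every $x<\gamma_c$. If $\gamma<\gamma_c$, only poles to the left of $(\gamma+\gamma_c)/2$ contribute to Eq. (12) for $\rho<(\gamma_c-\gamma)/2$. For these $\rho$ we may replace $\nu$ by a constant. So $\langle J\rangle\le C$, which completes the proof of (II).

We now turn to the lower bound. The characteristics of Eq. (13) are

$$
\dot\eta=-2b(m+x),\qquad \dot m=b'(m^2+2xm)+2x,\qquad \eta(0)=\frac H{1+H},\quad m(0)=-1-H, \tag{15}
$$

with $0<H<2x$. They conserve $b(m^2+2xm)+2x\eta=H$. With $\eta=\sin^2\phi$ they describe motion in a potential well,

$$
\dot\phi^2+(2x-x^2)\sin^2\phi+x^2\sin^4\phi=H,\qquad \phi(0)=\arctan\sqrt H,\quad \dot\phi(0)=\sqrt H\Big(1-\frac x{1+H}\Big),
$$

and $m=-x-\dot\phi/(\sin\phi\cos\phi)$. The potential increases from $0$ to $2x$ on $[0,\pi/2]$. Hence $\phi$ stays below $\pi/2$ and first reaches zero at a finite time $t_*(x,H)$, with speed $\sqrt H$. Writing $u=t_*-t$, we have, uniformly on compact sets of $(x,H)$,

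$$
\eta\le1-c,\qquad cu^2\le b\le\eta\le Cu^2,\qquad m=1/u+O(1). \tag{16}
$$

As $H\to2x$ the orbit approaches the ascending separatrix, and $t_*\to\infty$. At the other end, the equation of motion for $\phi/\sqrt H$ is analytic in $H$ through $H=0$. So is $t_*$, with $t_*(x,0)=L_c(x)$.

We need the sign of $\partial_Ht_*$ at $H=0$. Expand $\eta=H\eta_1+O(H^2)$ and $m=m_0+Hm_1+O(H^2)$, and put $v=-m_1/\eta_1-m_0^2$. Linearization of Eq. (15) gives $\dot\eta_1=-2(m_0+x)\eta_1$ and

$$
\dot v=4(m_0+x)v+2(1+m_0)m_0^2,\qquad v(0)=0. \tag{17}
$$

(This coincides with the equation for $N\,{\rm Var}\,a$ in Ref. [3].) As $t\to L_c$, therefore,

$$
\eta_1^2v\to c_0=2\int_0^{L_c}\eta_1^2(1+m_0)m_0^2\,dt>0,\qquad \eta_1m_0^2\to1.
$$

The function $1/m$ is analytic near $(t,H)=(L_c,0)$ and vanishes at $t=t_*$. At that point its $t$-derivative is $-1$ and its $H$-derivative is $\lim(-m_1/m_0^2)=c_0$. Hence $\partial_Ht_*=c_0>0$. Since $L_c'<0$, the equation $t_*=L'$ has an analytic solution $H(x,L')$ near $(\gamma_c,L)$, with $H(\gamma_c,L)=0$ and $\partial_xH>0$.

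The action of this characteristic is the analytic function

$$
I(x,L')=\ln[1-\eta(0)]+\int_0^{L'}(2x\eta-bm^2)\,dt.
$$

By Eq. (15), the $x$-derivative of the integrand is $2(\eta+bm)+d(m\,\partial_x\eta)/dt$. The boundary term at $t=0$ cancels the derivative of the logarithm, and the one at $t=L'$ vanishes. Thus

$$
\partial_xI=2\int_0^{L'}(\eta+bm)\,dt=2H\int_0^{L'}\eta_1(1+m_0)\,dt+O(H^2),
$$

so that $\partial_x^2I>0$ at $(\gamma_c,L)$. We can therefore fix a short interval $[x_1,x_2]\subset(\gamma_c,\min\{\gamma',2\})$ on which $0<H(x,L)<2x$ and

$$
\partial_x^2I(x,L)\ge c. \tag{18}
$$

The central estimate is that for each $z$ with $x_1\le x\le x_2$,

$$
|F(z)-NI(x,L)|\le C\ln N\qquad\text{with probability at least }1-CN^{-9}. \tag{19}
$$

By translation invariance we may take $z=x$. Let $\delta=K^2N^{-1}\ln N$, with a constant $K\ge1$ to be chosen, and follow the characteristic with $t_*=L+\delta$. Put $\Delta=M_1-m$ and $Y=nb\Delta$, so that $|Y(0)|\le1$. Equation (13), its $\eta$-derivative, and Eq. (15) give

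$$
dF_\eta=\big[2xN\eta-nbm^2+Y\Delta+bM_2\big]dt+dZ, \tag{20}
$$

$$
dY=\big[-2bM_2Y+b'Y\Delta+E\big]dt+dZ',\qquad E=b\,(b'M_2-2bM_3-2x). \tag{21}
$$

The martingale $Z'$ is obtained from $Z$ by multiplying the $i$-th term of $dZ$ by $-bf_i$.

Let $\bar M=n^{-1}\sum_i|f_i|$. Because $-1/(1-\eta)\le f_i\le1/\eta$, we have $|bf_i|\le1$ and $\bar M\le M_1+C$. Also $R_i/D_i^2=1+b'f_i-bf_i^2\le1+|f_i|$. Consequently $bM_2$, $|E|$, and the rates of quadratic variation of $Z$ and $Z'$ are all at most $C(1+\bar M)$.

Stop the process at $t=L$, or earlier if $|Y|$ reaches $K\ln N$. Until then $u\ge\delta$, and Eq. (16) gives

$$
|\Delta|\le\frac{CK\ln N}{Nu^2}\le\frac C{Ku},\qquad
\int(1+\bar M)\,dt\le C\ln N,\qquad
\int|Y\Delta|\,dt\le\frac{CK^2\ln^2N}{N\delta}=C\ln N. \tag{22}
$$

These constants do not depend on $K$. By the exponential martingale inequality, the stopped $Z$ and $Z'$ remain below $C\ln N$ in absolute value with probability at least $1-N^{-9}$. The term $-2bM_2Y$ in Eq. (21) drives $Y$ toward zero. Integrating from the last zero of $Y$, or from $t=0$, we find $|Y|\le C\ln N$ on this event, again with $C$ independent of $K$. For $K$ large the process is therefore not stopped early. Integration of Eq. (20) now yields

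$$
F_\eta=NI(x,L)+O(\ln N)\qquad\text{at }t=L,\quad \eta=\eta(L)\le CN^{-2}\ln^2N. \tag{23}
$$

Here we have used that the omitted part of the action and the difference $I(x,L+\delta)-I(x,L)$ are both $O(\delta)$.

It remains to remove $\eta$. For this we show that *the ordered reflection eigenvalues at $t=L$ can be coupled to lie below those of the Laguerre ensemble* (4). First, a solution of Eq. (3) never leaves the chamber $0<R_1<\dots<R_N<\infty$. In the variables $\xi_i=(R_i-1)/(R_i+1)$ its generator is

$$
\frac2n\sum_i\Big[\xi_i^2\,\partial_i(1-\xi_i^2)\partial_i+(1-\xi_i^2)\sum_{j\ne i}\frac{\xi_i\xi_j}{\xi_i-\xi_j}\,\partial_i\Big]+x\sum_i(1-\xi_i^2)\partial_i.
$$

Apply it to $W=\sum_i\ln(1-\xi_i^2)+\sum_{i<j}\ln|\xi_i-\xi_j|$. The double poles cancel and the remaining terms combine into divided differences of polynomials, so the result is bounded. Thus $W$ is bounded above and is a local martingale up to a bounded drift. It cannot tend to $-\infty$ in finite time (McKean's argument). Moreover, if all $\mu_i>0$, the drift of $\sum_i\mu_i$ is bounded above by a linear function of this sum, so no $\mu_i$ escapes to infinity. The reversible measure (4) is therefore invariant.

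The diffusion of $r$ is elliptic near $r=0$. At a small time $t_0$ its eigenvalues thus lie in the chamber and below 1, with probability tending to one as $t_0\to0$. Start a stationary solution $R'$ at $t_0$, driven by the same $\beta_i$. It has $R_i'>1$. In Eq. (3) the noise of $R_i$ depends only on $R_i$, and the derivative of its drift with respect to $R_j$, for $j\ne i$, is

$$
\frac{2R_i(1-R_i)^2}{n(R_i-R_j)^2}\ge0.
$$

All coefficients are Lipschitz on compact subsets of the convex chamber. Tanaka's formula and Gronwall's inequality, applied to $\sum_i(R_i-R_i')_+$ up to the exit from such a subset, show that the order is preserved. Letting $t_0\to0$ proves the claim.

The $\mu$'s of Eq. (4) are the eigenvalues of $GG^{\rm T}/(2xn)$, with $G$ an $N\times(N+1)$ matrix of independent real standard Gaussians. Deleting a column of $G$ can only lower them. Szarek's inequality [15] states that the $k$-th smallest singular value of the resulting square matrix is at most $k\theta/\sqrt{2eN}$ with probability at most $\theta^{k^2}$. Hence the $k$-th smallest $\mu$ satisfies

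$$
{\rm Prob}\big(\mu_{(k)}\le ck^2\theta^2/N^2\big)\le\theta^{k^2}. \tag{24}
$$

Choose $\theta=N^{-10/k^2}$ for each $k$. Since $D_i$ increases with $R_i$, we find with probability at least $1-N^{-9}$ that

$$
N\ln(1-\eta)\le F_\eta-F\le\sum_k\Big[\ln\Big(1+\frac{C\ln^2N}{k^2}\Big)+\frac{20\ln N}{k^2}\Big]\le C\ln N.
$$

Together with Eq. (23), this proves Eq. (19).

We can now exclude holes. Let $\mathcal B$ be the rectangle $x_1\le x\le x_2$, $|y|\le5N$. We claim that *with probability at least $1-C/N^2$, every disc in $\mathcal B$ of radius*

$$
\rho=K_1\sqrt{N^{-1}\ln N} \tag{25}
$$

*contains a pole*, where $K_1$ is a sufficiently large constant.

By Fubini's theorem and Markov's inequality, the points of $\mathcal B$ at which the inequality (19) fails have total area at most $N^{-6}$, except with probability $C/N^2$. By subharmonicity, $\sup_{\mathcal B}F$ is at most the integral of $F_+$ over the unit neighborhood of $\mathcal B$. That integral has mean $O(N^2)$ by Eq. (9). So $F\le N^4$ on $\mathcal B$, again except with probability $C/N^2$.

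Suppose that both bounds hold and that a disc of radius $\rho$ in $\mathcal B$ contains no pole. Then $N^4-F$ is nonnegative and harmonic in it. The concentric disc of radius $\rho/2$ contains a point where Eq. (19) holds, so Harnack's inequality gives $|F|\le CN^4$ on this smaller disc. The averages of $F-NI$ over the concentric discs of radii $\rho/2$ and $\rho/4$ are therefore $O(\ln N)$, uniformly in $K_1\ge1$. The two averages of $F$ are equal. By Eq. (18), those of $NI$ differ by at least $cN\rho^2=cK_1^2\ln N$. For large $K_1$ this is a contradiction, which proves the claim.

The rest of the proof of (III) is deterministic. We use the Schottky-Landau theorem [16]: if $\psi$ is analytic in the unit disc, omits the values 0 and 1, and has $|\psi(0)|\le1$, then $|\psi'(0)|$ is bounded by an absolute constant.

Let $g$ be any stabilizing line shape, and let $s>0$ be such that ${\rm Re}\,z(s)$ lies in the middle third of $[x_1,x_2]$. Since $|{\rm Im}\,z(s)|\le4N$, there is a pole $\lambda$ within $\rho$ of $z(s)$ and a pole $\lambda'$ within $\rho$ of $z(s)+3i\rho$. Their distance lies between $\rho$ and $5\rho$. The theorem applies to $\psi(\zeta)=[z(s+s\zeta)-\lambda]/(\lambda'-\lambda)$ and gives

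$$
|dz/d\ln s|\le C\rho. \tag{26}
$$

Now assume that ${\rm Re}\,g(i\omega)\ge\gamma'$ for $|\omega|\le\Gamma$. It suffices to treat $0<\Gamma\le1$. At $s_1=\Gamma/N^2$, the Poisson kernel gives weight less than $N^{-2}$ to $|\omega|>\Gamma$. Hence ${\rm Re}\,z(s_1)\ge\gamma'-C/N>x_2$. On the other hand, ${\rm Re}\,z(4N)\le0$. As $s$ increases from $s_1$ to $4N$, the point $z(s)$ must cross the strip, at a speed limited by Eq. (26). Therefore

$$
\tfrac13(x_2-x_1)\le C\rho\,\ln(4N^3/\Gamma).
$$

With Eq. (25), this is Eq. (8) for large $N$, and (III) is proved.

We finally verify (IV). As $H$ runs over $(0,2\gamma)$, the time $t_*(\gamma,H)$ passes continuously from $L_c(\gamma)<L$ to infinity. So $t_*=L+\delta$ has a solution $H$ in a fixed compact subinterval. The analysis of Eq. (21) used only Eq. (16) and applies to this characteristic. For $K$ large it gives $M_1\ge1/(2\delta)$ and $c\delta^2\le\eta\le C\delta^2$ at $t=L$, with probability tending to one.

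The numbers $q_k=R_k/D_k=1+(1-\eta)f_k$ lie in $[0,1/\eta]$ and have arithmetic mean $\bar q\ge c/\delta$. On averaging over $p$, the sum $\sum_kp_kq_k$ has mean $\bar q$ and relative variance at most $1/(N\eta\bar q)\le C/\ln N$. Since $R_k\ge(1-\eta)q_k$, Chebyshev's inequality gives $a\ge cN/\ln N$ with probability tending to one. For the upper bound, the coupling and Eq. (24) with $\theta=(\ln N)^{-1/4}$ give $N^{-1}\sum_kR_k\le CN\sqrt{\ln N}$ with probability tending to one. Markov's inequality in $p$ then gives $a\le N\ln N$ with probability tending to one.

In summary, in the linear isotropic model the reflection statistics of Ref. [3] for a finite slab above threshold can be realized by a causal and stable medium. What changes at the threshold is the shortest possible response time, which goes from order one to $\exp(N^{1/2+o(1)})$. No spatially uniform line shape in our class does better, even if it is designed for the individual sample. The bound concerns operation a finite distance above threshold, and does not exclude a large albedo obtained by tuning close to a single pole. We have not closed the factor $\sqrt{\ln N}$ in Eq. (1), nor shown that the longer time $\exp O(N)$ of Eq. (7) is necessary when the disorder is unknown. Position-dependent line shapes, saturation, and spontaneous emission lie outside the model.

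---

[1] V. S. Letokhov, Sov. Phys. JETP **26**, 835 (1968).

[2] P. Pradhan and N. Kumar, Phys. Rev. B **50**, 9644 (1994).

[3] C. W. J. Beenakker, J. C. J. Paasschens, and P. W. Brouwer, Phys. Rev. Lett. **76**, 1368 (1996).

[4] C. W. J. Beenakker and M. Patra, arXiv:cond-mat/9905024.

[5] A. Yu. Zyuzin, arXiv:cond-mat/9801156.

[6] X. Jiang, Q. Li, and C. M. Soukoulis, Phys. Rev. B **59**, R9007 (1999).

[7] B. Nistad and J. Skaar, arXiv:0712.3132; H. O. Hågenvik and J. Skaar, arXiv:1504.06171.

[8] Y. V. Fyodorov, M. A. Skvortsov, and K. S. Tikhonov, Ann. Phys. **460**, 169568 (2024); Y. V. Fyodorov, arXiv:2608.15562.

[9] A. Tannenbaum, Int. J. Control **32**, 1 (1980); V. Blondel, *Simultaneous Stabilization of Linear Systems* (Springer, 1994).

[10] P. Bourgade, H.-T. Yau, and J. Yin, Probab. Theory Relat. Fields **159**, 545 (2014); T. Tao and V. Vu, Ann. Probab. **43**, 782 (2015).

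[11] J. Huang and B. Landon, Probab. Theory Relat. Fields **175**, 209 (2019); P. von Soosten and S. Warzel, Lett. Math. Phys. **109**, 905 (2019).

[12] P. Śniady, J. Funct. Anal. **193**, 291 (2002).

[13] For the equivalence of absorption and an imaginary frequency shift, see C. W. J. Beenakker and P. W. Brouwer, arXiv:cond-mat/9908325.

[14] D. W. Davidson and R. H. Cole, J. Chem. Phys. **19**, 1484 (1951).

[15] S. J. Szarek, J. Complexity **7**, 131 (1991). We use the form given in Theorem 1.17 of J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava, arXiv:2005.08930.

[16] L. V. Ahlfors, *Conformal Invariants* (McGraw-Hill, 1973), Chap. 1.
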